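# Wald-Type Multiple Contrast Tests with Dimension Proportional to the Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple contrast tests built from quadratic forms show which groups or components cause a difference between mean vectors. Sattler, Pauly and Munko proved that their bootstrap versions are asymptotically valid when the dimension, the number of groups and the number of hypotheses are fixed. For the Wald-type statistic, we remove all three restrictions.

In a heteroscedastic model with independent, light-tailed and possibly skewed factors, the wild bootstrap with random signs attains the nominal family-wise error rate up to $n^{-1/8}$ times a logarithmic factor. The rank of each hypothesis may be any fixed fraction below one of the smallest group size $n$, and there may be $\exp(n^c)$ hypotheses. The estimated weight matrices are inconsistent in this range. Without independent factors, a concentration condition gives validity for ranks up to order $n$, apart from logarithms. The parametric bootstrap and the Monte-Carlo approach reach ranks $n^{4/5}$ and $n^{2/3}$, again apart from logarithms, and neither exponent can be increased.

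## 1 Motivation and introduction

The Wald-type statistic (WTS) is a standard tool for comparing mean vectors under unequal covariance matrices. It is invariant under linear transformations of the measurements, but its chi-square approximation is poor. It is therefore usually calibrated by resampling (Krishnamoorthy and Lu, 2010; Konietschke et al., 2015).

Sattler, Pauly and Munko (2024) turned such statistics into a quadratic form based multiple contrast test (QFMCT). Each local hypothesis receives its own quadratic form, and the critical values are balanced as in Beran (1988) and Munko et al. (2024). Their Theorem 5.1 and the lemma following it give consistency of the parametric bootstrap and asymptotic strong control of the family-wise error rate (FWER). Their appendix does the same for the wild bootstrap. These results concern a fixed design and rest on consistent covariance estimation.

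Existing theory covers parts of the problem for growing designs. For one statistic in proportional dimension, Pan and Zhou (2011) prove a central limit theorem for Hotelling's $T^2$. Boot and Ligtenberg (2025) treat a self-normalized quadratic form by sign changes, assuming symmetric distributions as in Efron (1969). For many statistics, Liu and Shao (2013) and Liu et al. (2026) justify chi-square tails, but this reference distribution is no longer correct in the range studied here. Imai and Koike (2025), Cai and Hu (2026) and Chernozhukov and Koike (2026) study many quadratic statistics with deterministic kernels or weights, and Wang and Xu (2022) randomize one such statistic. None of these results covers the joint bootstrap distribution of many statistics whose weights are inconsistent inverse sample covariance matrices.

Our main result, Theorem 4.1, shows that the QFMCT with Rademacher wild bootstrap remains valid in this situation. It needs no symmetry, no balance between the group sizes and no change to the procedure. Compared with Sattler et al. (2024), we require stronger moment conditions and treat only the WTS.

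Section 2 introduces the model, and Section 3 the statistics and their joint distribution. Section 4 contains the resampling results. Section 5 separates the three calibrations by an example, and Section 6 concludes. The proofs are in the appendix.

## 2 Model

We observe independent $d$-dimensional vectors
$$X_{ik}=\mu_i+\epsilon_{ik},\qquad i=1,\dots,a,\quad k=1,\dots,n_i .$$
Within group $i$, the errors are identically distributed with mean zero and covariance matrix $\Sigma_i\ge0$. With $\mu=(\mu_1^\top,\dots,\mu_a^\top)^\top$ and $C_\ell=(C_{\ell1},\dots,C_{\ell a})$, the local hypotheses are
$$\mathcal H_0^{(\ell)}:\ C_\ell\mu=b_\ell,\qquad \ell=1,\dots,L .$$
Put $\Omega_{\ell i}=C_{\ell i}\Sigma_iC_{\ell i}^\top$ and $\Omega_\ell=\sum_i\Omega_{\ell i}/n_i$, and denote their ranks by $d_{\ell i}$ and $r_\ell$. Further, let
$$N=\sum_in_i,\quad n=\min_in_i\ge2,\quad \bar r=\max_\ell r_\ell,\quad \rho=\bar r/n,\quad \Lambda=2+\log(NL).$$
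We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms.

For constants $K\ge1$ and $\gamma\in(0,1)$, we assume for all $\ell$ and $i$:

- **(B1)** $d_{\ell i}\le\gamma n_i$ and $1\le r_\ell\le Kn$.
- **(B2)** For all symmetric $A$ and $p\ge2$, the vector $x=C_{\ell i}\epsilon_{i1}$ satisfies
$$\|x^\top Ax-\operatorname{tr}(A\Omega_{\ell i})\|_p\le Kp^K\|\Omega_{\ell i}^{1/2}A\Omega_{\ell i}^{1/2}\|_F .$$

Condition (B1) holds whenever $1\le r_\ell\le\gamma n$. If the $d_{\ell i}$ are bounded, (B2) is just a tail condition on the standardized contrasts. Neither condition restricts the nonzero eigenvalues of the $\Sigma_i$ or the dependence between hypotheses.

For ranks proportional to $n$ we use a factor model in the spirit of Bai and Saranadasa (1996):

- **(B3)** $\epsilon_{i1}=\Gamma_i\zeta_i$ for an arbitrary matrix $\Gamma_i$. The coordinates of $\zeta_i$ are independent, with mean zero, variance one and $\|\zeta_{ij}\|_p\le Kp^K$ for $p\ge2$. Each $C_\ell$ has at most $\sqrt n$ nonzero blocks $C_{\ell i}$.

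Condition (B3) implies (B2) with a larger $K$; see the appendix. Our error rate is
$$h=\begin{cases}n^{-1/8}&\text{under (B1) and (B3)},\\ n^{-1/8}+\rho^{1/6}&\text{under (B1) and (B2)}.\end{cases}$$
The level $\alpha\in(0,1)$ is fixed. In all theorems, the constant $C$ depends only on $K$, $\gamma$ and $\alpha$.

## 3 Inferring General MANOVA Hypotheses in Growing Dimension

Let $\overline X$ be the stacked vector of group means. Let $\widehat\Omega_\ell$ be $\Omega_\ell$ with each $\Sigma_i$ replaced by the sample covariance matrix $\widehat\Sigma_i$. The standardized WTS of Sattler et al. (2024) is, with $0/0=0$,
$$Q_\ell(b)=\frac{(C_\ell\overline X-b)^\top\widehat\Omega_\ell^{+}(C_\ell\overline X-b)}{\sqrt{2\operatorname{rank}\widehat\Omega_\ell}} .$$
The vector $Q=(Q_\ell(C_\ell\mu))_{\ell\le L}$ depends only on the errors. We write $Q^{\mathcal N}$ for its version under normal errors with the same $\Sigma_i$.

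Inequalities between vectors are understood componentwise. Since $Q_\ell$ is of order $\sqrt{r_\ell}$, we consider thresholds in $\mathcal T=\{t:t_\ell\ge\sqrt{r_\ell}/K\text{ for all }\ell\}$.

**Theorem 3.1.** *Assume (B1) and either (B2) or (B3), with the corresponding $h$. Then*
$$\sup_{t\in\mathcal T}|P(Q\le t)-P(Q^{\mathcal N}\le t)|\le\Lambda^Ch .$$

The law of $Q^{\mathcal N}$ depends on the unknown $\Sigma_i$, so critical values are computed from simulated vectors $Q^1,\dots,Q^B$. Let $\widehat q_\ell(\beta)$ be the smallest number exceeded by at most $\beta B$ of the $Q_\ell^j$. Let $\widehat\beta$ be the largest $\beta\in\{0,1/B,\dots,(B-1)/B\}$ with
$$\frac1B\,\#\{j:\ Q^j_\ell>\widehat q_\ell(\beta)\text{ for some }\ell\}\le\alpha .$$
The QFMCT rejects $\mathcal H_0^{(\ell)}$ if $Q_\ell(b_\ell)>\widehat q_\ell(\widehat\beta)$.

## 4 Resampling Procedures

We consider three ways of generating the replicates.

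- The *wild bootstrap* $Q^\dagger$ evaluates $Q$ at the errors $W_{ik}(X_{ik}-\overline X_i)$, where the $W_{ik}$ are independent uniform signs.
- The *parametric bootstrap* $Q^\star$ evaluates $Q$ at errors drawn from $\mathcal N(0,\widehat\Sigma_i)$.
- The *Monte-Carlo approach* $Q^{MC}$ replaces the $\overline X_i-\mu_i$ by independent $\mathcal N(0,\widehat\Sigma_i/n_i)$ vectors and keeps $\widehat\Omega_\ell$.

Both bootstraps recompute the covariance matrices in every replicate.

**Theorem 4.1.** *Assume (B1) and either (B2) or (B3), with the corresponding $h$. Then:*

*(a)* $\ \sup_{t\in\mathcal T}\mathbb E\,|P(Q^\dagger\le t\mid X)-P(Q\le t)|\le\Lambda^Ch$.

*(b) With $B\ge n^{1/4}L$ wild bootstrap replicates,*
$$\big|P\big(Q_\ell(C_\ell\mu)>\widehat q_\ell(\widehat\beta)\text{ for some }\ell\big)-\alpha\big|\le\Lambda^Ch .$$

*Consequently, the FWER is at most $\alpha+\Lambda^Ch$ for every $\mu$. The size of the global test is within $\Lambda^Ch$ of $\alpha$. The regions $\{b:Q_\ell(b)\le\widehat q_\ell(\widehat\beta)\}$ have simultaneous coverage within $\Lambda^Ch$ of $1-\alpha$.*

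**Remark.** Consider the two partitions of the one-way hypothesis studied by Sattler et al. (2024).

1. For all pairwise comparisons of groups, $L=\binom a2$ and $\bar r\le d$. Under (B3), the error vanishes if $d\le\gamma n$ and $\log N\le n^c$, for a constant $c>0$.
2. For componentwise comparisons, $L=d$, $d_{\ell i}\le1$ and $\bar r\le a-1$. Only marginal tail conditions are needed. The error vanishes if $a\Lambda^C=o(n)$, whatever the dependence between the components.

Random signs succeed because they preserve the uncentered second moment matrix of the residuals, including its estimation error. The other two procedures do not reproduce the effect of this error exactly, and their range is smaller.

**Theorem 4.2.** *Assume (B1) and (B2). The conclusions of Theorem 4.1 hold for the parametric bootstrap and the Monte-Carlo approach, with $h$ replaced by*
$$h^\star=n^{-1/8}+\rho^{1/6}+\frac{\bar r^{5/2}}{n^2}\qquad\text{and}\qquad h^{MC}=n^{-1/8}+\rho^{1/6}+\frac{\bar r^{3/2}}{n},$$
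*respectively.*

## 5 Comparison of the Procedures

The last terms of $h^\star$ and $h^{MC}$ are needed even for one hypothesis and normal data.

**Theorem 5.1.** *Consider two normal samples of size $n$ with $\mu_1=\mu_2$ and $\Sigma_i=w_iI_d$, where $w_1,w_2>0$ are fixed and $w_1+w_2=1$. Let $L=1$, $C_1=(I_d,-I_d)$, $b_1=0$ and $B\ge n^{1/4}$. Let $n\to\infty$ and $c\in(0,\infty)$.*

*(a) If $d/n^{2/3}\to c$, the size of the Monte-Carlo test tends to*
$$\Phi\big(\Phi^{-1}(\alpha)+(w_1^2+w_2^2)c^{3/2}/\sqrt2\big).$$

*(b) If $d/n^{4/5}\to c$, the size of the parametric bootstrap test tends to*
$$\Phi\big(\Phi^{-1}(\alpha)+\sqrt2\,w_1w_2(w_1-w_2)^2c^{5/2}\big).$$

For $w_1\ne w_2$, both limits exceed $\alpha$ and approach one as $c$ grows. By Theorem 4.1, the size of the wild bootstrap test tends to $\alpha$ throughout $d\le\gamma n$. He et al. (2021) found the same exponents $2/3$ and $4/5$ for normal likelihood ratio tests without and with Bartlett correction.

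## 6 Conclusion

The Wald-type QFMCT with random signs remains valid for exponentially many hypotheses with ranks proportional to the group sizes. In the four-dimensional simulations of Sattler et al. (2024), the parametric bootstrap performed better than the wild bootstrap. For large ranks, Theorems 4.1 and 5.1 favour the Rademacher wild bootstrap.

We have not optimized the rate $n^{-1/8}$ or the power of $\Lambda$. We leave open whether (B2) alone suffices in the proportional range, and how far the moment conditions can be weakened.

## A Proofs

We first compare $Q$ with $Q^{\mathcal N}$ by replacing single observations. We then show that the bootstrap distribution concentrates around its mean. Both steps use relative errors, because the local level can be as small as $\alpha/L$.

Smooth maxima are used as in Chernozhukov et al. (2013). Interpolation of laws and bounds in fixed directions follow ideas of Knowles and Yin (2017); see also the averaged replacement method of Deng and Zhang (2020).

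**Conventions.** The bounds of Theorems 3.1–4.2 are trivial when they exceed one. For any fixed $C$, we may therefore assume that $\Lambda^C$ times the relevant rate is at most one. In particular, $n\ge\Lambda^C$. Constants may change from line to line and are uniform in all indices.

We write $Y\prec y$, or $Y=O_\prec(y)$, if for some $C$
$$\|Y/y\|_p\le p^C\qquad\text{for all }\Lambda\le p\le n^{1/C}.$$
This relation is preserved by products, and by sums and maxima of at most $(NL)^C$ terms. For deterministic $y$, it is also preserved by arbitrary sums and by conditional expectations.

A quantity is *negligible* if it is at most $\exp(-\Lambda^D)$, where $D$ can be prescribed at the cost of larger constants. An event holds *with high probability* (w.h.p.) if its complement has negligible probability. We write $Y=\widetilde O(y)$ if $|Y|\le\Lambda^Cy$ w.h.p. By Markov's inequality with $p=\Lambda^D$, $Y\prec y$ implies $Y=\widetilde O(y)$.

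Whenever we integrate such a bound, the integrand has second moment at most $e^{C\Lambda}$. The exceptional event then contributes a negligible amount, by the Cauchy–Schwarz inequality. For conditional expectations this holds w.h.p., by Markov's inequality.

Besides the Gaussian isoperimetric and Poincaré inequalities, we use the following results, with $p\ge2$.

- **(T1)** (Rio, 2009) Martingale differences satisfy $\|\sum_jY_j\|_p^2\le p\sum_j\|Y_j\|_p^2$.
- **(T2)** (Boucheron et al., 2005, Theorem 2) Let $Z$ be a function of independent variables, and let $Z_k'$ arise by resampling the $k$th one. Then $\|Z-\mathbb EZ\|_p\le C\sqrt p\,\|(\sum_k(Z-Z_k')^2)^{1/2}\|_p$.
- **(T3)** (Tropp, 2012, Theorem 1.4) Let $A_k$ be independent centered symmetric $m\times m$ matrices with $\|A_k\|\le M$ and $\|\sum_k\mathbb EA_k^2\|\le\sigma^2$. Then $P(\|\sum_kA_k\|\ge x)\le2m\exp(-x^2/(2\sigma^2+2Mx/3))$.

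Applying (T1) to $\sum_jA_{jj}(\zeta_j^2-1)$, and twice to $\sum_j\zeta_j\sum_{m<j}A_{jm}\zeta_m$, shows that (B3) implies (B2). It also gives (B2) for normal errors.

**Standardization.** We suppress $\ell$ when only one hypothesis is involved. Observations carry a single index $k$, and $i$ always denotes the group of $k$. Put $\nu_i=n_i-1$.

Choose $J$ with $J\Omega_\ell J^\top=I_r$ and define
$$y_k=n_i^{-1/2}JC_{\ell i}\epsilon_k,\quad V_i=\operatorname{Cov}(y_k),\quad\tau_i=\operatorname{tr}V_i,\quad z_i=\sqrt{n_i}\,\bar y_i,\quad z=\sum_iz_i .$$
Then $\sum_iV_i=I_r$, $\sum_i\tau_i=r$ and $\tau_i\le d_{\ell i}\le n_i$. Let $\widehat V_i$ be the sample covariance matrix of the $y_k$ in group $i$, and let $\widehat V=\sum_i\widehat V_i$. If $\widehat V$ is invertible, then $Q_\ell=z^\top\widehat V^{-1}z/\sqrt{2r}$.

For $e$ and symmetric $A$ independent of $y_k$, (B2) and (T1) give
$$\begin{gathered}e^\top y_k\prec|V_i^{1/2}e|,\qquad |y_k|^2+|z_i|^2\prec\tau_i,\qquad|z|^2\prec r,\\ y_k^\top Ay_k-\operatorname{tr}(AV_i)\prec\|V_i^{1/2}AV_i^{1/2}\|_F\le\|A\|\sqrt{\tau_i}.\end{gathered}\tag{1}$$

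Condition (B2) persists when the errors are multiplied by independent signs. It also persists when each error is independently replaced, with probability $\lambda$, by a normal error with the same covariance. Along this interpolation,
$$\frac{d}{d\lambda}\mathbb EZ=\sum_k\mathbb E[\mathcal D_kZ].\tag{2}$$
Here $\mathcal D_kZ$ is the integral of $Z$ over a normal $k$th error minus its integral over the starting law, with the other errors held fixed. The operator $\mathcal D_k$ annihilates polynomials of degree at most two in $\epsilon_k$.

### Covariance matrices

Let $V_{\ell m}=\operatorname{Cov}(z_\ell,z_m)$ for two hypotheses $\ell,m$, and let $\widehat V_{\ell m}$ be its plug-in estimate.

**Lemma A.1.** *Assume (B1) and (B2).*

*(a) There is $\delta\prec\sqrt\rho$ with $-\delta V_i\le\widehat V_i-V_i\le\delta V_i$ for all $i$. Moreover, $\|\widehat V_{\ell m}-V_{\ell m}\|\prec\sqrt\rho$.*

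*(b) For $\Lambda\le p\le n^{1/C}$, with probability at least $1-e^{-p}$, both $\widehat V$ and its wild bootstrap version $\widehat V^\dagger$ are at least $p^{-C}I$.*

**Proof.** Let $x_1,\dots,x_m$, $m\le N$, be i.i.d. vectors of dimension at most $2N$. Suppose $\|\mathbb Ex_1x_1^\top\|\le2$ and $\||x_1|^2\|_p\le p^CM$ for all $p\ge2$, where $1\le M\le Cm$. Then for $p\ge\Lambda$, with probability at least $1-e^{-p}$,
$$\Big\|\frac1m\sum_kx_kx_k^\top-\mathbb Ex_1x_1^\top\Big\|\le p^C\sqrt{M/m}.\tag{3}$$
Indeed, $|x_k|^2$ exceeds $e(4p)^CM$ with probability at most $e^{-4p}$. Discarding such values changes the mean by at most $CMe^{-2p}$. To the truncated vectors, (T3) applies with $\sigma^2\le p^CMm$.

(a) Write $y_k=U_i\xi_k$, where $\xi_k\in\mathbb R^{d_{\ell i}}$ has identity covariance. Apply (3) to $\xi_k$ and to the stacked vectors for two hypotheses. Centering contributes $|\bar\xi_i|^2\prec d_{\ell i}/n_i$. The claims follow because $(U_1,\dots,U_a)$ has operator norm one.

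(b) We use a resolvent trace, in the spirit of Srivastava and Vershynin (2013). Each event below can be given probability at least $1-e^{-5p}$, which permits union bounds over $k$ and $i$.

Fix $i$ and put $x_k=(1,W_k,\xi_k^\top)^\top$. Then $\mathbb Ex_kx_k^\top=I$ and $\|x_k^\top Ax_k-\operatorname{tr}A\|_p\le p^C\|A\|_F$. Let $S'$ be the sum of $x_kx_k^\top$ over the first $n'=\lceil(1+\gamma)n_i/2\rceil$ observations of the group. Let $S''$ be the sum over the remaining $n''\ge(1-\gamma)n_i/3$.

Put $A=(S'+I)^{-1}$, $A_k=(S'-x_kx_k^\top+I)^{-1}$ and $v_k=x_k^\top A_kx_k$. Since
$$\sum_{k\le n'}\frac{v_k}{1+v_k}=\operatorname{tr}(S'A)\le\gamma n_i+2,$$
some $v_k$ is at most $C$. On the other hand, $\|A_k\|\le1$ gives $v_k\ge\operatorname{tr}A_k-p^C(\operatorname{tr}A_k)^{1/2}$ for all $k$. Hence $\operatorname{tr}A\le\min_k\operatorname{tr}A_k\le p^{C_1}$.

Let $E$ be the span of the eigenvectors of $S'$ with eigenvalue at most $p^{-C_2}n_i$. Then $\dim E\le2p^{C_1-C_2}n_i$. Condition on the first part of the sample and apply (3) to the projections onto $E$. For large $C_2$, this gives $e^\top S''e\ge n''|e|^2/2$ on $E$. Also, (3) gives $\|S''\|\le p^Cn_i$.

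Write a unit vector as $e=e_0+e_1$ with $e_0\in E$ and $e_1\perp E$. If $|e_1|\ge p^{-C_3}$, then $e^\top S'e\ge p^{-C_2-2C_3}n_i$. Otherwise, for large $C_3$, the triangle inequality gives $|S''^{1/2}e|\ge\sqrt{n''}/2$. Thus $S'+S''\ge p^{-C}n_iI$.

Finally, both $\nu_ie^\top\widehat V_ie$ and $\nu_ie^\top\widehat V_i^\dagger e$ have the form $\sum_k(c_1+c_2W_k+e^\top U_i\xi_k)^2$. They are therefore at least $p^{-C}n_ie^\top V_ie$. Dividing by $\nu_i$ and summing over $i$ proves (b). ∎

From now on we work with the regularized quantities
$$\eta=e^{-2\Lambda},\qquad R=(\widehat V+\eta I)^{-1},\qquad\theta=Rz,\qquad\widetilde Q_\ell=z^\top\theta/\sqrt{2r}.$$
Lemma A.1(b), with $2p^2$ in place of $p$, and the bound $\|R\|\le1/\eta$ give $\|R\|\prec1$. Hence $|\theta|\prec\sqrt r$ and $Q_\ell-\widetilde Q_\ell=\widetilde O(1/n)$. The same statements hold for the wild bootstrap versions.

### Removing one observation

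A superscript $(k)$ means that $y_k$ is replaced by the mean $\bar y^{(k)}$ of the other observations in its group. Lemma A.1(b) for the reduced sample gives $\|R^{(k)}\|\prec1$.

With $x=(y_k-\bar y^{(k)})/\sqrt{n_i}$, we have $z=z^{(k)}+x$ and $\widehat V=\widehat V^{(k)}+xx^\top$. Put $u=x^\top\theta^{(k)}$ and $v=x^\top R^{(k)}x$. The Sherman–Morrison formula yields
$$\begin{gathered}R=R^{(k)}-\frac{R^{(k)}xx^\top R^{(k)}}{1+v},\qquad\theta=\theta^{(k)}+\frac{1-u}{1+v}R^{(k)}x,\\ z^\top\theta=z^{(k)\top}\theta^{(k)}+1-\frac{(1-u)^2}{1+v}.\end{gathered}\tag{4}$$
Let $u_0,v_0$ be the means of $u,v$ over $y_k$, and put $w=1-u_0$ and $c=1/(1+v_0)$. The fluctuations $u_1=u-u_0$ and $v_1=v-v_0$ are
$$u_1=\frac{y_k^\top\theta^{(k)}}{\sqrt{n_i}},\qquad v_1=\frac{y_k^\top R^{(k)}y_k-\operatorname{tr}(V_iR^{(k)})}{n_i}-\frac{2y_k^\top R^{(k)}\bar y^{(k)}}{n_i}.\tag{5}$$
By (1) and $r\le Kn$, we have $w,u_1\prec1$, $|x|\prec\sqrt{\tau_i/n_i}$ and $v_1\prec\sqrt{\tau_i}/n_i$. The last term in (5) is $O_\prec(\sqrt{\tau_i}\,n_i^{-3/2})$.

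**Lemma A.2.** *Assume (B1) and (B2). For each deterministic unit vector $e$,*
$$e^\top\theta\prec1,\qquad e^\top\theta^{(k)}\prec1,\qquad e^\top(R^{(k)}-\mathbb ER)e\prec n^{-1/2}.$$
*Consequently, $|V_i^{1/2}\theta|+|V_i^{1/2}\theta^{(k)}|\prec\sqrt{\tau_i}$ and $u_1\prec\sqrt{\tau_i/n_i}$.*

**Proof.** Put $\sigma_i=|V_i^{1/2}Re|+\sqrt{\tau_i/n_i}$. Then $\sum_i\sigma_i^2\le2|Re|^2+2r/n\prec1$. By (4), $|(R-R^{(k)})e|\prec\sqrt{\tau_i/n_i}$. Therefore (1) gives
$$e^\top R^{(k)}x\prec\sigma_i/\sqrt{n_i}.$$
This remains true, with the same $\sigma_i$, if $x$ is formed from a new $k$th error with the same covariance satisfying (B2).

By (4), resampling observation $k$ changes $e^\top\theta$ by $O_\prec(\sigma_i/\sqrt{n_i})$ and $e^\top Re$ by $O_\prec(\sigma_i/n_i)$. Now (T2) shows $e^\top(\theta-\mathbb E\theta)\prec1$ and $e^\top(R-\mathbb ER)e\prec n^{-1/2}$.

To bound the mean, write
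$$e^\top\theta=e^\top\theta^{(k)}+c(1-u)e^\top R^{(k)}x+O_\prec(\sigma_i\sqrt{\tau_i}\,n_i^{-3/2}).$$
The first two terms are annihilated by $\mathcal D_k$. The remainders sum over $k$ to $O_\prec(\sum_i\sigma_i\sqrt{\tau_i/n_i})=O_\prec(1)$, uniformly along the interpolation. For normal errors, $\mathbb E\theta=0$ by symmetry. Thus (2) gives $|\mathbb Ee^\top\theta|\le\Lambda^C$.

Formula (4) transfers the bounds to $\theta^{(k)}$ and $R^{(k)}$. The last assertions follow by diagonalizing $V_i$ and using (1). ∎

Put $s_{\ell k}=(\tau_{\ell i}/(n_ir_\ell))^{1/2}$, so that $s_{\ell k}\le n^{-1/2}$ and $\sum_ks_{\ell k}^2=1$. For fixed $k$, (4) gives
$$\widetilde Q_\ell=Q_\ell^0+\delta_\ell+\delta_\ell',\qquad\delta_\ell\prec s_{\ell k},\qquad\delta'_\ell\prec s_{\ell k}/\sqrt n.\tag{6}$$
Here $Q^0$ does not involve $\epsilon_k$, and
$$\sqrt{2r}\,\delta=c(2wu_1-u_1^2),\qquad\sqrt{2r}\,\delta'=\frac{c(w-u_1)^2v_1}{1+v}=c^2(w-u_1)^2v_1+O_\prec(\tau_i/n_i^2).$$

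### Comparison with normal errors

For $t\in(-\infty,\infty]^L$ define
$$F_\ell(x)=\frac{e^{(x_\ell-t_\ell)/h}}{1+\sum_me^{(x_m-t_m)/h}},\qquad F=\sum_\ell F_\ell\le1 .$$
Differentiation and Jensen's inequality give, for $j=1,2,3$ and $s\in\mathbb R^L$,
$$\sum_{\ell_1,\dots,\ell_j}|\partial_{\ell_1\cdots\ell_j}F|\,|s_{\ell_1}\cdots s_{\ell_j}|\le\frac{13}{h^j}\sum_\ell F_\ell|s_\ell|^j,\qquad F_\ell(x+s)\le e^{2|s|_\infty/h}F_\ell(x).\tag{7}$$

**Lemma A.3.** *Let $\widetilde Q$ be formed from the errors $\epsilon_k$, or from the errors $W_k\epsilon_k$. Under the assumptions of Theorem 4.1, for every $t$,*
$$\Big|\log\frac{\mathbb EF(\widetilde Q)+\eta}{\mathbb EF(\widetilde Q^{\mathcal N})+\eta}\Big|\le\Lambda^Ch .$$

**Proof.** Let $f(\lambda)=\mathbb EF(\widetilde Q)$ along the interpolation, and fix $k$. By (6) and (7), with $F$ and its derivatives on the right evaluated at $Q^0$,
$$F(\widetilde Q)=F+\sum_\ell\partial_\ell F\,(\delta_\ell+\delta_\ell')+\frac12\sum_{\ell,m}\partial_{\ell m}F\,\delta_\ell\delta_m+\widetilde O\Big(\frac1{h^3\sqrt n}\sum_\ell F_\ell s_{\ell k}^2\Big).\tag{8}$$
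Removing the polynomials of degree at most two leaves
$$\begin{aligned}\sqrt{2r}\,\mathcal D_k(\delta+\delta')&=c^2\mathcal D_k[(u_1^2-2wu_1)v_1]+O_\prec(\tau_i/n_i^2),\\ 2\sqrt{r_\ell r_m}\,\mathcal D_k(\delta_\ell\delta_m)&=c_\ell c_m\mathcal D_k[u_{1\ell}^2u_{1m}^2-2w_\ell u_{1\ell}u_{1m}^2-2w_mu_{1\ell}^2u_{1m}].\end{aligned}$$
Under (B2), the bounds $u_1\prec\sqrt{\tau_i/n_i}\le\sqrt\rho$ and $v_1\prec\sqrt{\tau_i}/n_i$ immediately give
$$\mathcal D_k(\delta_\ell+\delta_\ell')\prec\sqrt\rho\,s_{\ell k}^2,\qquad\mathcal D_k(\delta_\ell\delta_m)\prec\sqrt\rho\,s_{\ell k}s_{mk}.\tag{9}$$

Under (B3) we claim the bounds
$$\mathcal D_k(\delta_\ell+\delta_\ell')\prec s_{\ell k}/n_i,\qquad\mathcal D_k(\delta_\ell\delta_m)\prec s_{\ell k}s_{mk}/\sqrt n .\tag{10}$$
Write $y_k=\sum_j\zeta_jf_j$. Then $\sum_jf_jf_j^\top=V_i\le I$, so $|f_j|\le1$ and $\sum_j|f_j|^2=\tau_i$. The third and fourth cumulant tensors of $\zeta$ are diagonal, with bounded entries $\kappa_{3j}$ and $\kappa_{4j}$. This also holds for $W_k\zeta$, which has the same even moments and vanishing odd moments.

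Put $g_j=f_j^\top\theta^{(k)}$. By Lemma A.2, $g_j\prec|f_j|$. Therefore
$$\begin{aligned}-\mathcal D_k[u_{1\ell}u_{1m}^2]&=n_i^{-3/2}\sum_j\kappa_{3j}g_{\ell j}g_{mj}^2\prec n_i^{-3/2}\sqrt{\tau_{\ell i}\tau_{mi}},\\ -\mathcal D_k[u_{1\ell}^2u_{1m}^2]&=n_i^{-2}\sum_j\kappa_{4j}g_{\ell j}^2g_{mj}^2\prec n_i^{-2}\sqrt{\tau_{\ell i}\tau_{mi}}.\end{aligned}$$
This proves the second bound in (10).

For the first bound, the last term of (5) contributes $O_\prec(\tau_i/n_i^2)$. Up to this error,
$$-\mathcal D_k[u_1^2v_1]=n_i^{-2}\sum_j\kappa_{4j}g_j^2\,f_j^\top R^{(k)}f_j,\qquad-\mathcal D_k[u_1v_1]=n_i^{-3/2}\sum_j\kappa_{3j}g_j\,f_j^\top R^{(k)}f_j .$$
The first expression is $O_\prec(\tau_i/n_i^2)$. In the second sum, replace $R^{(k)}$ by $\mathbb ER$. By Lemma A.2, this changes the sum by $O_\prec(\tau_i/\sqrt n)=O_\prec(\sqrt{\tau_i})$.

What remains is $\theta^{(k)\top}\sum_j\phi_jf_j$, with deterministic coefficients $\phi_j\prec|f_j|^2$. Since $|\sum_j\phi_jf_j|^2\le\sum_j\phi_j^2\prec\tau_i$, Lemma A.2 bounds it by $O_\prec(\sqrt{\tau_i})$. As $\tau_i\le n_i$, this proves (10). Because at most $\sqrt n$ groups are involved,
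$$\sum_k\frac{s_{\ell k}}{n_i}=\sum_i\sqrt{\frac{\tau_i}{n_ir}}\le n^{-1/4}.\tag{11}$$

By (6) and (7), $F_\ell(Q^0)\le2F_\ell(\widetilde Q)$ w.h.p. Insert (8) into (2), use (7) with (9) or (10), and sum over $k$. This gives $|f'|\le\Lambda^C\varepsilon(f+\eta)$, where
$$\varepsilon=h^{-3}n^{-1/2}+h^{-2}\sqrt\rho\ \text{ under (B2)},\qquad\varepsilon=h^{-3}n^{-1/2}+h^{-1}n^{-1/4}\ \text{ under (B3)}.$$
In both cases $\varepsilon\le2h$. Integration over $\lambda$ finishes the proof. ∎

### Wild bootstrap

A superscript $\circ$ refers to the errors $W_k\epsilon_k$. We write $\mathbb E_W$ for the expectation over the signs alone.

**Lemma A.4.** *Under the assumptions of Theorem 4.1:*

*(a) If the pair consisting of $e$ and the data is independent of the signs, then $e^\top\theta^\circ\prec|e|$.*

*(b) $\widetilde Q_\ell^\dagger-\widetilde Q_\ell^\circ\prec h$.*

**Proof.** (a) The matrix $S=\eta I+\sum_ky_ky_k^\top/\nu_i$ does not depend on the signs. By Lemma A.1 and (1), $\|S\|\prec1$ and $\|S^{-1}\|\le\|R\|\prec1$. Since $(R^\circ)^{-1}=S-\sum_iz_i^\circ z_i^{\circ\top}/\nu_i$, we have
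$$\sum_i(z_i^{\circ\top}\theta^\circ)^2/\nu_i\le\theta^{\circ\top}S\theta^\circ\prec r.\tag{12}$$
With $\phi=S^{-1}e$, the same identity gives
$$e^\top\theta^\circ=\phi^\top z^\circ+\sum_i(\phi^\top z_i^\circ)(z_i^{\circ\top}\theta^\circ)/\nu_i .$$
Applying (T1) to the signs yields $(\phi^\top z^\circ)^2+\sum_i(\phi^\top z_i^\circ)^2\prec\phi^\top S\phi\prec|e|^2$. By (12) and the Cauchy–Schwarz inequality, $e^\top\theta^\circ\prec|e|(1+\sqrt{r/n})\prec|e|$.

(b) Put $\omega_i=\sqrt{n_i}\,\overline W_i\prec1$. Direct calculation gives $z^\dagger-z^\circ=-\sum_i\omega_i\bar y_i$ and
$$M:=\widehat V^\dagger-\widehat V^\circ=\sum_i\frac{\omega_i(z_i^\circ\bar y_i^\top+\bar y_iz_i^{\circ\top})-(n_i+\omega_i^2)\bar y_i\bar y_i^\top}{\nu_i}.$$
With $g=z^\dagger-z^\circ-M\theta^\circ$, completing the square gives
$$\sqrt{2r}\,(\widetilde Q^\dagger_\ell-\widetilde Q^\circ_\ell)=2\theta^{\circ\top}(z^\dagger-z^\circ)-\theta^{\circ\top}M\theta^\circ+g^\top R^\dagger g .$$
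By (a), $\bar y_i^\top\theta^\circ\prec|\bar y_i|\prec\sqrt{\tau_i/n_i}$. Together with (12) and the Cauchy–Schwarz inequality, this shows $\theta^{\circ\top}M\theta^\circ\prec r/n$ and $|M\theta^\circ|\prec r/n$. By (T1), applied coordinatewise, $|z^\dagger-z^\circ|^2\prec\sum_i|\bar y_i|^2\prec r/n$. The last two terms of the display are thus $O_\prec(r/n)$.

The first term is $O_\prec(\sqrt{r\rho})$ by the Cauchy–Schwarz inequality. It is also $O_\prec(\sum_i\sqrt{\tau_i/n_i})$, which under (B3) is $O_\prec(\sqrt r\,n^{-1/4})$ by (11). This proves (b). ∎

**Lemma A.5.** *Let $\Psi=\mathbb E_WF(\widetilde Q^\circ)$. Under the assumptions of Theorem 4.1, for every $t$,*
$$\log\frac{\Psi+\eta}{\mathbb E\Psi+\eta}=\widetilde O(h).$$

**Proof.** Put $\Psi_\ell=\mathbb E_WF_\ell(\widetilde Q^\circ)+\eta/L$, so that $\sum_\ell\Psi_\ell=\Psi+\eta$. Fix $k$ and apply (6) to the errors $W_j\epsilon_j$, omitting the superscript $\circ$. By (7), $\mathbb E_WF_\ell(Q^0)\le2\Psi_\ell$ w.h.p. A first-order expansion gives
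$$\Psi=\mathbb E_WF(Q^0)+\sum_\ell\mathbb E_W[\partial_\ell F(Q^0)\delta_\ell]+\widetilde O\Big(\frac1{h^2\sqrt n}\sum_\ell\Psi_\ell s_{\ell k}\Big).\tag{13}$$
The part $2cwu_1$ of $\sqrt{2r}\,\delta_\ell$ is odd in $W_k$ and drops out. The $\ell$th summand therefore equals
$$-\frac{y_k^\top Ay_k}{n_i\sqrt{2r}},\qquad A=\mathbb E_W\big[\partial_\ell F(Q^0)\,c\,\theta^{(k)}\theta^{(k)\top}\big],$$
where $A$ does not involve $\epsilon_k$.

Let a prime refer to an independent set of signs on the same data. Then
$$\|V_i^{1/2}AV_i^{1/2}\|_F^2\le h^{-2}\,\mathbb E_{W,W'}\big[F_\ell(Q^0)F_\ell(Q^{0\prime})(\theta^{(k)\top}V_i\theta^{(k)\prime})^2\big].$$
Lemmas A.4(a) and A.2 give $\theta^\top V_i\theta'\prec|V_i\theta'|\prec\sqrt{\tau_i}$. By (4), $|\theta-\theta^{(k)}|\prec1$, and likewise for $\theta'$. Using Lemma A.2 again, we get $\theta^{(k)\top}V_i\theta^{(k)\prime}\prec\sqrt{\tau_i}$.

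Hence the Frobenius norm is $\widetilde O(h^{-1}\Psi_\ell\sqrt{\tau_i})$. By (1), we may replace $y_k^\top Ay_k$ by $\operatorname{tr}(AV_i)$ within the error of (13).

Up to that error, $\Psi$ thus equals a quantity free of $\epsilon_k$. The same bound, with the same $\Psi_\ell$, holds after resampling $\epsilon_k$, because it was obtained through $\mathbb E_WF_\ell(Q^0)$. For $Z=\log(\Psi+\eta)$ and $\pi_\ell=\Psi_\ell/(\Psi+\eta)$, we obtain
$$Z-Z_k'=\widetilde O\Big(\frac1{h^2\sqrt n}\sum_\ell\pi_\ell s_{\ell k}\Big).$$
By Jensen's inequality, $\sum_k(\sum_\ell\pi_\ell s_{\ell k})^2\le1$. Therefore $\sum_k(Z-Z'_k)^2=\widetilde O(h^{-4}/n)$. This sum never exceeds $9N\Lambda^2$.

Apply (T2) with $p=\Lambda^D$, taking the exceptional probability in the preceding bound to be $\exp(-\Lambda^{D+2})$. Markov's inequality gives $Z-\mathbb EZ=\widetilde O(h^{-2}n^{-1/2})=\widetilde O(h)$. Since $|Z|\le2\Lambda$, also $|\log\mathbb Ee^Z-\mathbb EZ|\le\Lambda^Ch$. ∎

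### Regularity under normal errors

Put $G(t)=P(Q^{\mathcal N}\not\le t)$. For normal errors, the vectors $z_\ell$ are independent of the sample covariance matrices. In particular, each $Q^{\mathcal N}_\ell$ has a continuous law. Let $q_\ell(\beta)$ be its upper $\beta$-quantile, and put $\mathcal I=[\alpha/(2L),(1+\alpha)/2]$.

The proof of part (a) below adapts the integration by parts with retained Laplacian of Chernozhukov and Koike (2026).

**Lemma A.6.** *Assume (B1).*

*(a) Fix $C_0$. If $t_\ell\ge\Lambda^{-C_0}\sqrt{r_\ell}$ for all $\ell$ and $x\ge1/n$, then $G(t)-G(t+x)\le\Lambda^Cx$.*

*(b) For $\beta\in\mathcal I$ and $1/n\le x\le1/C$,*
$$q_\ell(\beta)\ge\Lambda^{-C}\sqrt{r_\ell},\qquad q_\ell(\beta(1-x))-q_\ell(\beta(1+x))\le\Lambda^Cx .$$

**Proof.** (a) Discard the indices with $t_\ell=\infty$. Condition on the matrices $\widehat V_\ell$, whose eigenvalues lie in $[\Lambda^{-C},\Lambda^C]$ w.h.p. Write $z_\ell=P_\ell g$ with $g$ standard normal and $P_\ell P_\ell^\top=I$.

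The functions $Y_\ell(g)=Q_\ell^{\mathcal N}-t_\ell$ satisfy
$$g^\top\nabla Y_\ell-\operatorname{tr}\nabla^2Y_\ell=2(Y_\ell-\mathbb E_gY_\ell).$$
On $\{Y_\ell\ge0\}$ we also have $|\nabla Y_\ell|^2=2|\widehat V_\ell^{-1}z_\ell|^2/r_\ell\ge\Lambda^{-C}$.

Let $Z_m=m^{-1}\log\sum_\ell e^{mY_\ell}$, and let $\pi_\ell\propto e^{mY_\ell}$ sum to one. Then $\nabla Z_m=\sum_\ell\pi_\ell\nabla Y_\ell$ and $\nabla^2Z_m\ge\sum_\ell\pi_\ell\nabla^2Y_\ell$. For $\psi(y)=\min(y_+,x)$, Gaussian integration by parts gives
$$\begin{aligned}\mathbb E_g[1\{0<Z_m<x\}|\nabla Z_m|^2]&=\mathbb E_g[\psi(Z_m)(g^\top\nabla Z_m-\operatorname{tr}\nabla^2Z_m)]\\&\le2x\,\mathbb E_g\max_\ell|Y_\ell-\mathbb E_gY_\ell|\le\Lambda^Cx .\end{aligned}$$
The last step is (B2) for normal vectors, with $p=\Lambda$.

Distinct polynomials agree only on a null set. Hence $\nabla Z_m$ converges almost everywhere to the gradient of a maximal $Y_\ell$ as $m\to\infty$. Fatou's lemma proves (a).

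(b) The first bound follows from $z^\top\widehat V^{-1}z\ge|z|^2/\|\widehat V\|$, Lemma A.1(a), and $P(\chi_r^2\le\varepsilon r)\le\sqrt{e\varepsilon}$.

For the second bound, write $\widehat V=YY^\top$ with $Y=(V_i^{1/2}Z_i/\sqrt{\nu_i})_{i\le a}$. Here the $Z_i$ are standard normal $r\times\nu_i$ matrices. Moving $(z,Z_1,\dots,Z_a)$ by a Euclidean distance $x'\le1$ changes $z$ by at most $x'$. It changes $Y$ by at most $x'/\sqrt{n-1}$ in operator norm.

The event $\mathcal G=\{\widehat V\ge\Lambda^{-C}I,\ |z|^2\le\Lambda^Cr\}$ holds w.h.p. Starting in $\mathcal G$, such a move increases
$$(z^\top\widehat V^{-1}z)^{1/2}=\max_{e\ne0}e^\top z/|Y^\top e|$$
by at most $\Lambda^Cx'(1+\sqrt{r/n})$. It therefore increases $Q_\ell^{\mathcal N}$ by at most $\Lambda^Cx'$.

The complement of $\mathcal G\cap\{Q^{\mathcal N}_\ell\le q_\ell(\beta(1+x))\}$ has probability at most $\beta'=\beta(1+2x)\le(3+\alpha)/4$. By Gaussian isoperimetry, the complement of the $x'$-neighbourhood of this set has probability at most
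$$1-\Phi(\Phi^{-1}(1-\beta')+x')\le\beta'e^{-x'/C}.$$
For $x'$ a sufficiently large constant multiple of $x$, this is at most $\beta(1-x)$. ∎

### Control of the family-wise error rate

Consider two possibly random laws $P_1,P_2$ on $\mathbb R^L$, and put $G_j(t)=P_j\{x:x\not\le t\}$. We call them *$h$-close* if, for each fixed $t\in(-\infty,\infty]^L$, w.h.p.
$$G_1(t)\le(1+H)G_2(t-H)+H/L,\qquad H=\Lambda^Ch,\tag{14}$$
and the same holds with the indices exchanged. This relation is transitive and persists when $h$ is increased. Each of the following conditions implies it.

- **(C1)** For every $t$, $\log(\int F\,dP_1+\eta)-\log(\int F\,dP_2+\eta)=\widetilde O(h)$.
- **(C2)** $P_1,P_2$ are the laws, or the conditional laws given the data, of vectors $U,U'$ with $|U-U'|_\infty=\widetilde O(h)$.

For (C2) this is immediate. For (C1) it follows from
$$\frac{G_j(t+2\Lambda h)}{1+\eta}\le\int F\,dP_j\le G_j(t-2\Lambda h)+L\eta .$$
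If $P_1$ is $h$-close to the law of $Q^{\mathcal N}$, then Lemma A.6(a) gives
$$G_1(t)-G(t)=\widetilde O(h)\qquad\text{whenever all }t_\ell\ge\Lambda^{-C_0}\sqrt{r_\ell}.\tag{15}$$

**Proof of Theorem 3.1.** By Lemma A.3, (C1) and (C2), the laws of $Q$ and $Q^{\mathcal N}$ are $h$-close. Apply (15). ∎

**Proof of Theorem 4.1.** By Lemmas A.3–A.5, (C1) and (C2), the conditional law of $Q^\dagger$ is $h$-close to the law of $Q^{\mathcal N}$. The rest of the proof uses only this property of the resampling scheme. Part (a) follows from (15).

For (b), let $G^\dagger$ and $\widehat G$ belong to the conditional law and to the empirical law of the replicates. Bernstein's inequality gives, w.h.p.,
$$|\widehat G(t)-G^\dagger(t)|\le hG^\dagger(t)+\Lambda^C/(hB).$$
Since $1/(hB)\le h/L$, the empirical law is also $h$-close to the law of $Q^{\mathcal N}$.

Fix $\beta\in\mathcal I$ and put $x=4H/\alpha$. Apply (14) to vectors $t$ with only one finite coordinate, and use $H/L\le2H\beta/\alpha$. This gives, w.h.p. for all $\ell$,
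$$q_\ell(\beta(1+x))-H\le\widehat q_\ell(\beta)\le q_\ell(\beta(1-x))+H .$$
By Lemma A.6(b), $|\widehat q(\beta)-q(\beta)|_\infty\le H_1:=\Lambda^Ch$ w.h.p.

Put $g(\beta)=G(q(\beta))$. Apply (15) and Lemma A.6 at the deterministic points $q(\beta)\pm H_1$. By monotonicity, w.h.p.,
$$|\widehat G(\widehat q(\beta))-g(\beta)|\le H_2:=\Lambda^Ch.\tag{16}$$
The function $g$ is continuous, with $\beta\le g(\beta)\le L\beta$. Hence there are $\beta_\pm\in\mathcal I$ with $g(\beta_\pm)=\alpha\pm2H_2$.

The map $\beta\mapsto\widehat G(\widehat q(\beta))$ is nondecreasing, and $\widehat q(\beta)=\widehat q(\lfloor B\beta\rfloor/B)$. Thus (16) at $\beta_\pm$ implies $\lfloor B\beta_-\rfloor/B\le\widehat\beta<\beta_+$. Consequently, w.h.p.,
$$q(\beta_+)-H_1\le\widehat q(\widehat\beta)\le q(\beta_-)+H_1 .$$
For each of these two deterministic bounds $t$, (15) and Lemma A.6 give $|P(Q\not\le t)-\alpha|\le\Lambda^Ch$. This proves (b).

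The consequences follow because $Q_\ell(b_\ell)=Q_\ell(C_\ell\mu)$ for every true hypothesis. ∎

### Parametric bootstrap and Monte-Carlo approach

Write $\Delta_i=\widehat V_i-V_i$ and $\Delta=\widehat V-I$.

**Lemma A.7.** *Assume (B1), normal errors and $\rho\le n^{-1/6}$. The trace of a product of at most four factors from $\Delta,\Delta_1,\dots,\Delta_a$ differs from its mean by $O_\prec(\sqrt\rho)$. Moreover,*
$$\operatorname{tr}\widehat V^{-1}=r+\sum_i\frac{\tau_i^2}{\nu_i}-\mathbb E\operatorname{tr}\Delta^3+\mathbb E\operatorname{tr}\Delta^4+\widetilde O(\sqrt\rho+r\rho^{5/2}),$$
*and both expectations are at most $\Lambda^Cr\rho^2$ in absolute value.*

**Proof.** Use the matrices $Z_i$ from the proof of Lemma A.6. The gradient of such a trace with respect to $Z_i$ is $2V_i^{1/2}A_iV_i^{1/2}Z_i/\nu_i$, with $\|A_i\|\prec1$. The squared norm of the full gradient is thus $O_\prec(\sum_i\operatorname{tr}\widehat V_i/\nu_i)=O_\prec(\rho)$. The Gaussian inequality $\|f-\mathbb Ef\|_p\le C\sqrt p\,\||\nabla f|\|_p$ proves the first claim.

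Since $\|\Delta\|\prec\sqrt\rho$, we can expand $(I+\Delta)^{-1}$ to fourth order. The remaining claims follow from $\mathbb E\operatorname{tr}\Delta=0$, $\operatorname{tr}\Delta^4\le r\|\Delta\|^4$, $\operatorname{tr}V_i^2\le\tau_i$ and
$$\mathbb E\operatorname{tr}\Delta_i^2=\frac{\tau_i^2+\operatorname{tr}V_i^2}{\nu_i},\qquad\mathbb E\operatorname{tr}\Delta_i^3=\frac{\mathbb E\operatorname{tr}(y_ky_k^\top-V_i)^3}{\nu_i^2}=O\Big(\frac{\tau_i^3}{\nu_i^2}\Big).$$
Mixed terms of order two and three have mean zero, by independence of the groups. ∎

**Proof of Theorem 4.2.** We may assume $\bar r\le n^{4/5}$, and we take $h=n^{-1/8}+\rho^{1/6}$.

Given the data, both procedures use jointly normal vectors $z_\ell^\star$ with covariances $\widehat V_{\ell m}$. In the parametric bootstrap, these are independent of the re-estimated matrices $\widehat V_\ell^\star$. The bootstrap sample follows a normal model whose standardized matrices are $V_i^\star=\widehat V^{-1/2}\widehat V_i\widehat V^{-1/2}$, with traces $\widehat\tau_i$. Lemmas A.1 and A.7 apply to it conditionally.

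All weight matrices are within $\widetilde O(\sqrt\rho)$ of $I$. Thus (B2) for normal vectors gives, up to errors $\widetilde O(\sqrt{r\rho})$,
$$\begin{aligned}\sqrt{2r}\,Q_\ell^{\mathcal N}&=|z|^2-r+m,&m&=\operatorname{tr}\widehat V^{-1},\\ \sqrt{2r}\,Q_\ell^\star&=|z^\star|^2-\operatorname{tr}\widehat V+m^\star,&m^\star&=\operatorname{tr}\big(\widehat V(\widehat V^\star)^{-1}\big),\\ \sqrt{2r}\,Q_\ell^{MC}&=|z^\star|^2-\operatorname{tr}\widehat V+r.\end{aligned}\tag{17}$$
The first line refers to normal errors, and the other two to the actual data.

By Lemma A.1(a),
$$\widehat\tau_i=\tau_i+\operatorname{tr}\Delta_i-\operatorname{tr}(V_i\Delta)+\widetilde O(\tau_i\rho).$$
By (T1), $e^\top\Delta_je\prec e^\top V_je/\sqrt n$ for deterministic $e$. Hence $\widehat\tau_i=\tau_i(1+\widetilde O(\rho+n^{-1/2}))$. With $m_0=r+\sum_i\tau_i^2/\nu_i$, Lemma A.7 now gives
$$|m-m_0|+|m^\star-m_0|=\widetilde O(\sqrt{r\rho}+r\rho^2),\qquad0\le m_0-r\le2r^2/n.\tag{18}$$

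It remains to compare the centered squared norms. Given the data, let $(z_\ell^\lambda)_\ell$ be centered normal with covariances $(1-\lambda)V_{\ell m}+\lambda\widehat V_{\ell m}$. With expectations taken given the data, put
$$U_\ell^\lambda=\frac{|z_\ell^\lambda|^2-\mathbb E|z_\ell^\lambda|^2+m_{0\ell}}{\sqrt{2r_\ell}}.$$
In Gaussian interpolation, the centering cancels the terms containing first derivatives of $F$. This leaves
$$\frac d{d\lambda}\mathbb EF(U^\lambda)=\sum_{\ell,m}\mathbb E\Big[\partial_{\ell m}F(U^\lambda)\,\frac{z_\ell^{\lambda\top}(\widehat V_{\ell m}-V_{\ell m})z_m^\lambda}{\sqrt{r_\ell r_m}}\Big].$$
By Lemma A.1(a) and (7), this is w.h.p. at most $\Lambda^Ch^{-2}\sqrt\rho\,(\mathbb EF(U^\lambda)+\eta)$ in absolute value, uniformly in $\lambda$. Since $h^{-2}\sqrt\rho\le h$, (C1) shows that the laws of $U^0$ and $U^1$ are $h$-close.

By (17), (18) and (C2), the conditional law of $Q^\star$ is $h^\star$-close to the law of $Q^{\mathcal N}$. Likewise, that of $Q^{MC}$ is $h^{MC}$-close to it. The proof of Theorem 4.1 now applies with these rates. ∎

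**Proof of Theorem 5.1.** Here $r=d\to\infty$ and $V_i=w_iI$. After division by $\sqrt{2d}$, the centered squared norms in (17) are asymptotically standard normal. For $z^\star$ this holds conditionally, in probability.

As $B\to\infty$, the size therefore tends to $\Phi(\Phi^{-1}(\alpha)+s)$. Here $s$ is the limit in probability of $(m-d)/\sqrt{2d}$ in (a), and of $(m-m^\star)/\sqrt{2d}$ in (b).

(a) Lemma A.7 gives $m-d=(w_1^2+w_2^2)d^2/n+o_P(\sqrt d)$, which proves the claim.

(b) By Wick's formula, $\mathbb E\operatorname{tr}\Delta^3$ and $\mathbb E\operatorname{tr}\Delta^4$ are linear combinations of products of traces of words in $V_1,V_2$, of total length three and four. The coefficients are nonnegative and depend only on $n$.

Since $V_i^\star=w_iI+\widetilde O(\sqrt\rho)$ in operator norm, passing to the bootstrap model multiplies each such trace by $1+\widetilde O(\sqrt\rho)$. The two expectations therefore change by $\widetilde O(d\rho^{5/2})=o_P(\sqrt d)$.

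Put $x=\widehat\tau_1-w_1d$. Since $\widehat\tau_1+\widehat\tau_2=d$, Lemma A.7 yields
$$m^\star-m=\frac{2(w_1-w_2)dx+2x^2}{n-1}+o_P(\sqrt d).$$
Expanding $\widehat V^{-1}=I-\Delta+\widetilde O(\rho)$ and using the first claim of Lemma A.7, we find
$$x=\operatorname{tr}\big((w_2\Delta_1-w_1\Delta_2)\widehat V^{-1}\big)=-w_1w_2(w_1-w_2)\frac{d(d+1)}{n-1}+\widetilde O(1+d\rho^{3/2}).$$
Hence $m-m^\star=2w_1w_2(w_1-w_2)^2d^3/n^2+o_P(\sqrt d)$, which proves (b). ∎
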